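\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\MTP}{\mathrm{MTP}_2}
\newcommand{\cMTP}{\mathrm{cMTP}_2}
\newcommand{\cmMTP}{\mathrm{cmMTP}_2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

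\begin{document}

\title{\bfseries A Direct Proof of Weak Closure for Conditional
Multivariate Total Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of Pramanik's theorem that conditional
measure-theoretic multivariate total positivity of order two ($\cmMTP$)
passes to weak limits. The proof covers every partition of the coordinates
and arbitrary probability laws. It enlarges the sets in the defining
inequality by a small cube, and needs only the portmanteau theorem and inner
regularity. It replaces the reduction to rectangles, the four functions
inequality, the monotone class arguments and the choice of continuity sets
in the original proof, and it avoids a gap in that proof. As complements, we
prove stability under monotone transformations directly and show that the
$\cmMTP$ laws are exactly the weak limits of laws with the density-based
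property of Fuchs and Wang.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many notions of positive dependence are expressed by inequalities that a
joint distribution must satisfy. Multivariate total positivity of order two
($\MTP$) is among the most useful, since it implies a range of correlation
inequalities and is inherited by marginal distributions
\citep{KarlinRinott1980,FallatEtAl2017}. Its usual definition refers to a
density, and so does the conditional version $\cMTP$ of
\citet{FuchsWang2026}. Densities can disappear under weak convergence. A
theory that allows limits must therefore be stated in terms of the
probabilities of sets.

For this purpose \citet{Pramanik2026} introduced the property
$\cmMTP(\XX_B\mid\XX_A)$. Given a partition of the coordinates into blocks
$A$ and $B$, it requires
\begin{equation}
\begin{split}
&\PP(\XX_A\in C,\ \XX_B\le\xx)\,\PP(\XX_A\in D,\ \XX_B\le\yy)\\
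&\quad\le
\PP(\XX_A\in C\wedge D,\ \XX_B\le\xx\wedge\yy)\,
\PP(\XX_A\in C\vee D,\ \XX_B\le\xx\vee\yy)
\end{split}
\label{eq:definition}
\end{equation}
whenever the four subsets of $\R^A$ are Borel. The central result about this
property is its closure under weak convergence
\citep[Theorem~3.2]{Pramanik2026}. That theorem motivates the definition,
and the results of the same paper on non-decreasing transformations and
copula limits are deduced from it.

Weak closure of unconditional $\MTP$ without densities is due to
\citet{ColangeloEtAl2006}. Their theorem does not apply here, because
\eqref{eq:definition} supplies the lattice inequality for a restricted
family of sets only. For the likelihood ratio order and bivariate total
positivity, \citet{DuembgenMoesching2023} derive weak closure from a
characterization by intervals with endpoints in a dense set. The only proof
of the conditional theorem known to us, that of \citet{Pramanik2026}, also
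begins with a characterization. It extends \eqref{eq:definition} from
special pairs of rectangles to finite unions by a finite lattice (four
functions) inequality, and then to Borel sets by two monotone class
arguments. The limit is taken on rectangles, after approximating them by
continuity sets. Most of the work lies in the characterization, and this
step has a gap (Example~\ref{ex:gap}).

Our main contribution is a proof that needs no such characterization.
Rectangles are convenient because their probabilities can be made to
converge, but an inequality passes to the limit under less than convergence:
a lower bound on the left side and an upper bound on the right side are
enough. Enlarging all four sets by the same cube provides both bounds. The
enlargement device is not new. It is the familiar way of showing that weak
limits of log-concave and other convex measures keep their defining
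inequality, a result that goes back to \citet{Borell1974}. We observe that it
applies to \eqref{eq:definition}, since enlargement by a cube is compatible
with meets and joins and turns lower orthants into lower orthants.

Our second contribution consists of two complements, neither of which is
used in the main proof. Approximation by compact sets gives stability under
non-decreasing transformations in one step. The closure theorem also yields
a valid criterion in terms of rectangles, and identifies the $\cmMTP$ class
as the weak closure of the $\cMTP$ class.

Section~\ref{sec:setting} fixes the notation and the definition.
Section~\ref{sec:closure} proves the closure theorem and treats monotone
transformations. Section~\ref{sec:characterizations} contains the rectangle
criterion and the approximation result, and Section~\ref{sec:discussion}
concludes.

\section{Conditional total positivity without densities}
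\label{sec:setting}

This section records the two textbook facts that we use and rewrites
\eqref{eq:definition} as an inequality for subsets of $\R^d$.

\subsection{Preliminaries}

Fix $d\ge2$ and a partition of $[d]:=\{1,\ldots,d\}$ into non-empty sets $A$
and $B$, and identify $\R^d$ with $\R^A\times\R^B$. The order $\le$, the
minimum $\wedge$ and the maximum $\vee$ act on vectors coordinatewise, and
$\one$ is a vector of ones. For sets of vectors we put
\[
S\wedge T:=\{\uu\wedge\vv:\uu\in S,\ \vv\in T\},\qquad
S\vee T:=\{\uu\vee\vv:\uu\in S,\ \vv\in T\}.
\]
A pair of Borel sets $C,D\subseteq\R^A$ is \emph{admissible} if $C\wedge D$
and $C\vee D$ are Borel. If $C$ and $D$ are compact, then so are $C\wedge D$
and $C\vee D$, being continuous images of $C\times D$. Every compact pair is
therefore admissible.

The following facts can be found in
\citet[Theorems~2.1, 1.1 and~1.3]{Billingsley1999}.
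\begin{enumerate}
\item[(P)] \emph{Portmanteau theorem.} If probability measures on $\R^d$
satisfy $\mu_n\Rightarrow\mu$, then $\mu(G)\le\liminf_n\mu_n(G)$ for open
$G$, and $\limsup_n\mu_n(H)\le\mu(H)$ for closed $H$.
\item[(R)] \emph{Inner regularity.} A finite Borel measure $\eta$ on a
Euclidean space satisfies
$\eta(S)=\sup\{\eta(K):K\subseteq S,\ K\text{ compact}\}$ for every Borel
set $S$.
\end{enumerate}

\subsection{The conditional lattice inequality}

\begin{definition}[\citet{Pramanik2026}]
\label{def:cmmtp2}
A random vector $\XX$ in $\R^d$ satisfies $\cmMTP(\XX_B\mid\XX_A)$ if
\eqref{eq:definition} holds for all admissible $C,D\subseteq\R^A$ and all
$\xx,\yy\in\R^B$. We then say that its law $\mu$ is $\cmMTP(B\mid A)$.
\end{definition}

Let $L_{\xx}:=\{\zz\in\R^B:\zz\le\xx\}$. We have
$L_{\xx}\wedge L_{\yy}=L_{\xx\wedge\yy}$ and
$L_{\xx}\vee L_{\yy}=L_{\xx\vee\yy}$; for the latter, note that
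$\zz=(\zz\wedge\xx)\vee(\zz\wedge\yy)$ when $\zz\le\xx\vee\yy$. Thus the sets
$E:=C\times L_{\xx}$ and $F:=D\times L_{\yy}$ satisfy
\begin{equation}
E\wedge F=(C\wedge D)\times L_{\xx\wedge\yy},\qquad
E\vee F=(C\vee D)\times L_{\xx\vee\yy},
\label{eq:products}
\end{equation}
and \eqref{eq:definition} reads
\begin{equation}
\mu(E)\,\mu(F)\le\mu(E\wedge F)\,\mu(E\vee F).
\label{eq:lattice}
\end{equation}

\section{Closure properties}
\label{sec:closure}

This section shows that \eqref{eq:lattice} survives weak limits and
coordinatewise non-decreasing maps. In both cases we work with compact sets
and finish by inner regularity.

\subsection{Weak convergence}

The following is Theorem~3.2 of \citet{Pramanik2026}.

\begin{theorem}[Weak closure]
\label{thm:main}
Let $\mu_n,\mu$ be probability measures on $\R^d$ with
$\mu_n\Rightarrow\mu$. If every $\mu_n$ is $\cmMTP(B\mid A)$, then so is
$\mu$.
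\end{theorem}

\begin{proof}
Let $E=C\times L_{\xx}$ and $F=D\times L_{\yy}$, and assume first that $C$
and $D$ are compact. For $r>0$ and $S\subseteq\R^d$, write
$S^r:=S+[-r,r]^d$. When two real numbers each move by at most $r$, their
minimum and maximum move by at most $r$. Hence
\[
E^r\wedge F^r\subseteq(E\wedge F)^r,\qquad
E^r\vee F^r\subseteq(E\vee F)^r.
\]
The sets $E^r=(C+[-r,r]^A)\times L_{\xx+r\one}$ and
$F^r=(D+[-r,r]^A)\times L_{\yy+r\one}$ are again products of a compact set
and a lower orthant. The hypothesis on $\mu_n$ applies to them and gives
\begin{equation}
\mu_n(E^r)\,\mu_n(F^r)\le
\mu_n\bigl((E\wedge F)^r\bigr)\,\mu_n\bigl((E\vee F)^r\bigr).
\label{eq:enlarged}
\end{equation}
The sets on the left contain open neighborhoods of $E$ and $F$. The sets on
the right are closed, because $E\wedge F$ and $E\vee F$ are closed by
\eqref{eq:products} and the cube is compact. Letting $n\to\infty$, we obtain
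from (P) that
\[
\mu(E)\,\mu(F)\le\mu\bigl((E\wedge F)^r\bigr)\,\mu\bigl((E\vee F)^r\bigr).
\]
As $r\downarrow0$, the sets on the right decrease to the closed sets
$E\wedge F$ and $E\vee F$. This proves \eqref{eq:lattice} for compact $C,D$.

Now let $C,D$ be any admissible pair. For compact $C'\subseteq C$ and
$D'\subseteq D$ we have $C'\wedge D'\subseteq C\wedge D$ and
$C'\vee D'\subseteq C\vee D$, so the compact case gives
\[
\mu(C'\times L_{\xx})\,\mu(D'\times L_{\yy})\le\mu(E\wedge F)\,\mu(E\vee F).
\]
By (R), applied to $\mu(\,\cdot\times L_{\xx})$ and
$\mu(\,\cdot\times L_{\yy})$, the supremum of the left side over $C'$ and
$D'$ is $\mu(E)\mu(F)$.
\end{proof}

\noindent A law is called $\cmMTP$ if it is $\cmMTP(B\mid A)$ for every
partition. Theorem~\ref{thm:main} carries over to this property and to
copulas.

\begin{corollary}
A weak limit of $\cmMTP$ laws is $\cmMTP$. A copula that is a pointwise
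limit of $\cmMTP(B\mid A)$ copulas is $\cmMTP(B\mid A)$.
\end{corollary}

\begin{proof}
For the first claim, use Theorem~\ref{thm:main} once for each partition. For
the second, recall that pointwise convergence of distribution functions to a
distribution function implies weak convergence.
\end{proof}

\begin{remark}
\label{rem:scope}
\begin{enumerate}
\item[(i)] None of the four probabilities in \eqref{eq:enlarged} has to
converge. Every $r>0$ can be used, and atoms or singular parts of $\mu$ need
no separate treatment.
\item[(ii)] If the factors $L_{\xx}$ and $L_{\yy}$ are deleted, the same
lines prove weak closure of the class of laws that satisfy
\eqref{eq:lattice} for all admissible pairs of subsets of $\R^d$. This is
the closure theorem of \citet{ColangeloEtAl2006} in its Borel-set form.
\end{enumerate}
\end{remark}

\subsection{Monotone transformations}

The next statement is Theorem~3.3 of \citet{Pramanik2026}, where it is
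obtained for strictly increasing maps and then extended by perturbation and
weak closure. Compact sets allow all non-decreasing maps to be treated at
once.

\begin{proposition}
\label{prop:monotone}
Let $\phi(\zz):=(\phi_i(z_i))_{i\in[d]}$, where each $\phi_i:\R\to\R$ is
non-decreasing. If $\mu$ is $\cmMTP(B\mid A)$, then so is
$\mu\circ\phi^{-1}$.
\end{proposition}

\begin{proof}
Let $E=C\times L_{\xx}$ and $F=D\times L_{\yy}$ with $C,D$ admissible. We may
assume that the Borel sets $\phi^{-1}(E)$ and $\phi^{-1}(F)$ are non-empty.
Take non-empty compact sets $S\subseteq\phi^{-1}(E)$ and
$T\subseteq\phi^{-1}(F)$. Let $S_A$ be the projection of $S$ on $\R^A$, let
$s_i:=\max_{\zz\in S}z_i$ for $i\in B$, and put
$\widehat S:=S_A\times L_{\bs}$. Each maximum is attained, so
$\phi_i(s_i)\le x_i$, and therefore
$S\subseteq\widehat S\subseteq\phi^{-1}(E)$. Construct $\widehat T$ from $T$
in the same way. Since $S_A$ and $T_A$ are compact and $\phi$ commutes with
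$\wedge$ and $\vee$,
\begin{align*}
\mu(S)\,\mu(T)\le\mu(\widehat S)\,\mu(\widehat T)
&\le\mu(\widehat S\wedge\widehat T)\,\mu(\widehat S\vee\widehat T)\\
&\le\mu\bigl(\phi^{-1}(E\wedge F)\bigr)\,\mu\bigl(\phi^{-1}(E\vee F)\bigr).
\end{align*}
Take the supremum over $S$ and $T$ and use (R).
\end{proof}

\section{Characterizations and approximation}
\label{sec:characterizations}

We now deduce a rectangle criterion from weak closure, reversing the order
of the argument in \citep{Pramanik2026}. The same reasoning relates
Definition~\ref{def:cmmtp2} to its density-based predecessor.

A non-negative function $g$ on a lattice is $\MTP$ if
$g(\uu)g(\vv)\le g(\uu\wedge\vv)g(\uu\vee\vv)$ for all $\uu,\vv$. Following
\citet[Definition~1.1]{FuchsWang2026}, the law of $\YY$ is $\cMTP(B\mid A)$
if $\YY_A$ has a density $f$ with respect to
$\nu:=\bigotimes_{i\in A}\PP_{Y_i}$ and, for suitable versions of $f$ and of
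the conditional law, the function
\begin{equation}
g(\uu,\xx):=\PP(\YY_B\le\xx\mid\YY_A=\uu)\,f(\uu)
\label{eq:g}
\end{equation}
is $\MTP$ on $\R^A\times\R^B$.

In this section only, we use the four functions theorem of
\citet{AhlswedeDaykin1978}, in the integral form of
\citet[Theorem~2.1]{KarlinRinott1980}. It states that if $\nu$ is a product
of $\sigma$-finite measures on $\R$ and $f_1,\ldots,f_4\ge0$ are Borel
functions on $\R^A$ with
$f_1(\uu)f_2(\vv)\le f_3(\uu\wedge\vv)f_4(\uu\vee\vv)$ for all $\uu,\vv$,
then $\int f_1\,d\nu\int f_2\,d\nu\le\int f_3\,d\nu\int f_4\,d\nu$.

For $n\ge1$ and $\ba\in\mathbb Z^A$, let
$I_{n,\ba}:=\prod_{i\in A}\bigl((a_i-1)/n,\,a_i/n\bigr]$.

\begin{theorem}
\label{thm:characterization}
For a probability measure $\mu$ on $\R^d$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\mu$ is $\cmMTP(B\mid A)$;
\item[(ii)] for every $n$, the function
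$w_n(\ba,\xx):=\mu(I_{n,\ba}\times L_{\xx})$ is $\MTP$ on
$\mathbb Z^A\times\R^B$;
\item[(iii)] $\mu$ is a weak limit of $\cMTP(B\mid A)$ laws.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $I_{n,\ba}\wedge I_{n,\bb}=I_{n,\ba\wedge\bb}$ and
$I_{n,\ba}\vee I_{n,\bb}=I_{n,\ba\vee\bb}$, (i) implies (ii).

Assume (ii), let $\XX\sim\mu$, and fix $n$. Put $Y_i:=\lceil nX_i\rceil/n$
for $i\in A$ and $\YY_B:=\XX_B$. Let
$p(\uu):=\prod_{i\in A}\PP(Y_i=u_i)$ and $\Lambda:=\{p>0\}$. Then $\Lambda$
is a countable sublattice of $\R^A$ that carries both $\nu$ and the law of
$\YY_A$. Take $f(\uu):=\PP(\YY_A=\uu)/p(\uu)$ on $\Lambda$ and $f:=0$
elsewhere. The function \eqref{eq:g} then equals $w_n(n\uu,\xx)/p(\uu)$ for
$\uu\in\Lambda$ and vanishes otherwise. It is $\MTP$ by (ii) and the identity
$p(\uu)p(\vv)=p(\uu\wedge\vv)p(\uu\vee\vv)$. Each coordinate of $\YY$ is
within $1/n$ of that of $\XX$, so letting $n\to\infty$ gives (iii).

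Finally, let the law of $\YY$ be $\cMTP(B\mid A)$, and let $C,D$ be
admissible. The four functions theorem, applied to
\[
\mathbf 1_C\,g(\cdot,\xx),\quad
\mathbf 1_D\,g(\cdot,\yy),\quad
\mathbf 1_{C\wedge D}\,g(\cdot,\xx\wedge\yy),\quad
\mathbf 1_{C\vee D}\,g(\cdot,\xx\vee\yy),
\]
gives \eqref{eq:definition} for $\YY$, as observed in
\citep[Lemma~3.1]{Pramanik2026}. Theorem~\ref{thm:main} now shows that (iii)
implies (i).
\end{proof}

\noindent Condition (ii) includes pairs of cubes that are comparable in the
coordinatewise order. These pairs cannot be left out.

\begin{example}[Comparable rectangles are needed]
\label{ex:gap}
Lemma~3.2 of \citet{Pramanik2026} asserts that it suffices to check
\eqref{eq:definition} for ``strongly disjoint noncomparable closed
rectangles'' $C,D\subseteq\R^A$. The terms are not defined there, and we read
comparability in the usual order sense. Let $A=\{1\}$ and $B=\{2\}$. Of two
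disjoint non-empty intervals, one lies entirely below the other, so every
law on $\R^2$ passes this test. However, let $\mu$ give mass $1/2$ to each of
$(0,1)$ and $(1,0)$, and take $C=\{0\}$, $D=\{1\}$, $x=1$ and $y=0$. The left
side of \eqref{eq:definition} is $1/4$, while the right side is
\[
\mu(\{0\}\times L_0)\,\mu(\{1\}\times L_1)=0.
\]

Independently of terminology, the monotone class step in the proof of that
lemma appeals to continuity under monotone limits, whereas meets of sets do
not commute with decreasing intersections. For instance,
$C_m:=\{-1\}\cup(2,2+1/m)$ decreases to $C=\{-1\}$. With $D=(0,1]$ we have
$C_m\wedge D=\{-1\}\cup(0,1]$ for all $m$, but $C\wedge D=\{-1\}$.
Theorem~\ref{thm:main} shows that neither problem affects the truth of the
closure theorem.
\end{example}

\section{Discussion}
\label{sec:discussion}

\noindent\textit{Main findings.}
Weak closure of $\cmMTP$ requires no result from the theory of total
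positivity. It holds because minima and maxima are $1$-Lipschitz in the
maximum norm, and because products of a compact set and a lower orthant keep
their form when enlarged by a cube. The four functions theorem enters only
when one wants to pass from a condition on points or cubes to general sets,
as in Theorem~\ref{thm:characterization}. That theorem shows that
$\cmMTP(B\mid A)$ is the smallest weakly closed class containing the
$\cMTP(B\mid A)$ laws.

\medskip
\noindent\textit{Further directions.}
The approximating laws in Theorem~\ref{thm:characterization} have a discrete
conditioning block. For copula modeling one would prefer approximations with
uniform margins, such as the checkerboard and Bernstein copulas suggested by
\citet{Pramanik2026}. Condition (ii) also provides an explicit sequence of
grids, one of which detects any given failure of \eqref{eq:definition}. It
may therefore be a useful starting point for the tests with a growing number
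of lattice comparisons proposed in that paper.

\end{document}
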